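# Tolerable Constant Delays in Multi-Channel Networked Supervisory Control: Computability and Tower-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Networked supervisor synthesis starts from given communication delays. A network designer needs the converse: all delays for which a supervisor exists. This paper solves that problem for finite timed discrete-event systems with any number of FIFO control channels and non-FIFO observation channels. Each channel has its own known, constant, positive delay and carries a bounded number of messages per tick, and the control channels may be filled before the plant starts. The set of delay profiles that admit a controllable, nonblocking and time-lock free supervisor is shown to be computable. So is the set on which the maximally permissive supervisor retains a given regular behavior. For $k$ channels, the thresholds of the first set are bounded by a tower of $2k+1$ exponentials in a polynomial of the input size, and height $2k-4$ is reached with a single observation channel. Deciding whether the delay of a given channel ever matters is Tower-complete. Finally, for a fixed plant with one observation channel, every tolerable profile has a supervisor of size linear in the largest delay, whereas two observation channels can force exponential size.

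**Index Terms**—Discrete-event systems, time delays, networked control, delay margin, nonblockingness, maximal permissiveness, computational complexity.

## I. Introduction

In a networked control system, delays are partly a design choice. One actuator may receive a dedicated link while another is reached through a slow shared bus. Such choices require knowing which combinations of delays the control task can tolerate.

For a timed discrete-event system (TDES) [2], Rashidinejad, Reniers and Fabian [1] proposed a networked supervisory control (NSC) framework in which delays are measured in clock ticks and observations may be reordered. Their supervisors must be controllable, nonblocking, time-lock free and maximally permissive. They suggest event-specific delays as an extension, and they identify scalability as an obstacle.

Synthesis for given delays does not answer the design question. There are infinitely many delay values, and it is not clear when to stop testing them. Three features make this question difficult:

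1) *Nonblockingness.* It concerns the possible continuations of every state, so it is not a condition on single runs.

2) *Permissiveness.* A supervisor may continue to exist after useful behavior has been lost.

3) *Separate delays.* Commands for slow actuators must be fixed while commands for fast actuators can still react. The budget of one channel therefore depends on the others.

Balemi [3], Park and Cho [4], and Lin [5] give conditions under which a specification can be achieved despite delays. Synthesis for given delay bounds is reduced to non-networked synthesis in [7], and plants with several control channels are modeled in [6]. Zhang et al. [8] compute the largest delay of a transmitted event that an already synthesized distributed supervisor tolerates. The term *delay-critical* is adapted from [9], which also concerns a given supervisor.

The closest results come from infinite games with one delay parameter. Holtmann, Kaiser and Thomas [10] proved that doubly exponential lookahead is as good as any lookahead in regular games. Klein and Zimmermann obtained tight bounds, which range from one to three exponentials depending on the specification formalism [11], [12]. Fränzle et al. [14] transferred such bounds to the games under delayed control of [13]. A non-elementary hierarchy for a single decision maker is known in a different model, in which observers occasionally disclose their entire histories [15]. Table I summarizes the comparison.

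**Table I.** Questions addressed by related work.

| Citation | Nonblocking | Permissive | Separate control delays | All delay values |
|---|---|---|---|---|
| [1] | ✓ | ✓ | ✗ | ✗ |
| [6] | ✗ | ✗ | ✓ | ✗ |
| [10]–[12], [14] | ✗ | ✗ | ✗ | ✓ |
| This paper | ✓ | ✓ | ✓ | ✓ |

This paper assumes a global clock, known constant delays of at least one tick, a bound on the messages per channel and tick, and control channels that may be filled before the plant starts. Under these conditions it contributes the following.

1) *All tolerable delays.* For any mixture of control and observation channels, the set of delay profiles that admit a supervisor is computable (Theorem 1). This remains true when a regular behavior must be retained (Theorem 5).

2) *The cost of a channel.* For supervisor existence with $k$ channels, the worst-case thresholds are towers of height between $2k-4$ and $2k+1$ (Theorems 1 and 2). The lower bound comes from separate control delays alone. Deciding whether a channel is delay-critical is Tower-complete (Theorem 3).

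3) *Scalability in the delays.* For a fixed plant with one observation channel, a supervisor with linearly many states in the largest delay suffices, although it need not be maximally permissive. With two observation channels, exponentially many states may be necessary (Theorem 4).

Several ingredients are borrowed. Summarizing blocks of time by finite types follows [10], [11]. The rank argument is modeled on almost-sure winning under partial observation [19], and fixing one coordinate at a time is in the spirit of [21]. Nested counters go back to Stockmeyer [16], checks of such counters by an opponent appear in [22], and pending commands serve as storage in [20]. The new steps are a certificate of nonblockingness that can be pumped while fast feedback continues, and a protocol by which a small plant measures a very large control delay exactly.

Section II states the problem and Section III solves it. Section IV adds requirements, and Section V concludes. The lemmas and proofs are collected in the appendices.

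## II. Basic Delay Budget Problem

### A. Timed Discrete-Event Systems

A plant is a finite deterministic automaton $G=(A,\Sigma_G,\delta_G,a_0,A_m)$ with $\Sigma_G=\Sigma_a\cup\{\mathit{tick}\}$. The active events $\Sigma_a$ are divided into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. The ticks cut a run into *rounds* $0,1,2,\dots$, each ending with its tick.

An automaton is *nonblocking* if a marked state can be reached from every reachable state. It is *time-lock free* (TLF) if a *tick* transition can be reached from every reachable state. It is *activity-loop free* if every cycle contains a tick.

Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Tower is the class of problems decidable in time $\exp_{f(n)}(1)$ for some elementary function $f$. Completeness refers to elementary reductions [17].

### B. Motivating Examples

**Example 1 (Coupled Budgets).** In every round, a plant waits for an *open* or *close* command for each of two valves and then emits *ok* or *alarm*. Closing a valve before the first alarm causes blocking. If the first alarm occurs in round $t$, then one valve must be closed by round $t+5$, or both by round $t+9$.

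Let $\ell_i$ be the observation delay plus the control delay of valve $i$. A supervisor exists exactly when $\min(\ell_1,\ell_2)\le5$ or $\max(\ell_1,\ell_2)\le9$. The budget for $\ell_2$ is thus infinite at $\ell_1=5$ and equals $9$ at $\ell_1=6$.

**Example 2 (Two Observation Channels).** In every round, a plant emits a bit. At most once, it follows the bit by a *flag* event, which is reported on a second channel. At the start of any round it can execute a controllable answer, $0$ or $1$. An answer leads to the only marked state if the flag has occurred and the answer equals the flagged bit. Any other answer leads to a blocking state. Both of these states only allow ticks.

A supervisor exists for all delays: it records the reports and, once it knows the flagged bit, sends that bit in every round. However, if the flag travels slowly, many bits must be remembered.

### C. Multi-Channel NSC Framework

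As in [1], each $\sigma\in\Sigma_c$ has an enabling event $\sigma_e\in\Sigma_e$, called a *command*. Each $\sigma\in\Sigma_a$ has an observed event $\sigma_o\in\Sigma_o$, called a *report*.

**Definition 1 (Network).** A network consists of a partition of $\Sigma_c$ into control channels, a partition of $\Sigma_a$ into observation channels, and a bandwidth $B\ge1$. If there are $k$ channels in total, a *delay profile* is a vector $N\in\{1,2,\dots\}^k$. Profiles are ordered componentwise. The input size is $n=|A|+|\Sigma_G|+B$. ∎

A networked supervisor $\mathit{NS}$ is an automaton over $\Sigma_e\cup\Sigma_o\cup\{\mathit{tick}\}$. Each of its initial states specifies a *preload*, that is, the command lists for rounds $t<N_i$ on each control channel $i$. In proofs, supervisors may be infinite or nondeterministic and may have silent moves. A deterministic supervisor has at most one initial state per preload.

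**Definition 2 (Networked Supervised Plant).** The closed loop $\mathit{NSP}$ evolves as follows.

1) In each round, $\mathit{NS}$ may send up to $B$ commands on each control channel. The list sent on channel $i$ in round $t$ is offered to the plant in round $t+N_i$.

2) A controllable event can occur if $G$ enables it and its command heads the list offered on its channel. That command is then removed. An uncontrollable event can occur whenever $G$ enables it.

3) The first $B$ events of observation channel $i$ in round $t$ produce reports that are due in round $t+N_i$. Due reports can be received in any order that $\mathit{NS}$ enables.

4) A tick can occur if $G$ and $\mathit{NS}$ enable it and no due report remains. It discards the offered commands that were not used.

A state is marked if its plant component is marked. The *plant word* of a run is its projection onto $\Sigma_G$. ∎

The preload replaces Assumption 1 of [1], which requires the plant to wait for one control delay before its first controllable event. Suppose that this assumption holds, that $G$ is activity-loop free, that $B=|A|$, and that there is one channel of each kind. Then the preload is never used and no report is lost. The result is the framework of [1] with channels that never overflow, apart from commands that would expire unused.

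Since all delays are positive, the active events of the plant and the events of the supervisor neither enable nor disable each other within a round. This fact is called *independence* below.

A supervisor is *proper* if $\mathit{NSP}$ is nonblocking and TLF. Let $K_N$ be the set of plant words generated under some proper supervisor for $N$.

Timed networked controllability [1] requires two things. No uncontrollable active event may be disabled. A tick enabled by $G$ may be disabled only when a forcible event, a command or a report can occur instead.

**Property 1 (Fixed Delays).** Every deterministic proper supervisor is timed networked controllable. In time elementary in $n$ and $\max_iN_i$, one can decide whether $K_N\neq\varnothing$ and, if so, compute a finite deterministic proper supervisor that generates all of $K_N$.

*Proof:* See Appendix B-A. ∎

Thus $K_N$ is the behavior of the maximally permissive supervisor.

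**Property 2 (Monotonicity).** If $N'\le N$, then $K_N\subseteq K_{N'}$.

*Proof:* See Appendix B-B. ∎

### D. Problem Formulation

**Definition 3 (Tolerable Profiles).** A profile $N$ is *tolerable* if $K_N\ne\varnothing$. A *threshold* is a minimal intolerable profile. A channel is *delay-critical* if some tolerable profile becomes intolerable when only the delay of that channel is increased. ∎

By Property 2, a profile is tolerable exactly when there is no threshold less than or equal to it. The *Basic Delay Budget Problem* is to compute all thresholds of a given plant and network.

## III. Synthesis for All Delays

### A. Block Certificates

Split the channels into *fast* and *slow* ones. Fix the fast delays, and let $d\ge1$ be an upper bound on them. Let $N[D]$ be the profile with these fast delays in which every slow delay equals $D$. The aim is a witness of tolerability that can be stretched from one large $D$ to all $D$.

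Four finite sets are used:

- $X$ contains the tuples of lists that the slow control channels can offer in one round.
- $Y$ contains the tuples of multisets that can enter the slow observation channels in one round.
- $V$ contains the sequences of fast commands and fast reports, at most $B$ per channel, followed by a tick.
- $Q$ contains the states of the plant and the fast channels at the start of a round. There is one initial state for each fast preload.

A *run on* $u\in X^D$ is an unsupervised run of the plant and the fast channels in which the slow control channels offer the letters of $u$ in successive rounds. It stops at or before the $D$-th tick, and it is *complete* if it ends with that tick. Its *trace* is its sequence of fast commands, fast reports and ticks. A complete run has a trace $v\in V^D$ and a slow *report word* $y\in Y^D$.

**Definition 4 (Types and Plans).** Let $R(u,v,y)$ be the set of triples $(q,f,q')$ given by the complete runs on $u$ from $q$ to $q'$ with trace $v$ and report word $y$. Here $f=1$ if the run visits a marked plant state before its last event, and $f=0$ otherwise. The *type* of $(u,v)$ is
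$$\tau(u,v)=\{R(u,v,y)\mid y\in Y^{|u|}\}.$$
For $Z\subseteq Q$, let $ZR$ be the image of $Z$ under $R$, and let $Z\tau=\{ZR\mid R\in\tau\}$.

A *plan* for $u$ is a nonempty set $s\subseteq V^{|u|}$. A run *follows* $s$ if its trace is a prefix of a word in $s$. The plan is *safe on* $Z$ if every run on $u$ from $Z$ that follows $s$ extends to a complete run that follows $s$. Put $T(u,s)=\{\tau(u,v)\mid v\in s\}$. ∎

Relations are composed by taking the maximum of the values $f$, and types are multiplied elementwise. Then $\tau(uu',vv')=\tau(u,v)\tau(u',v')$.

The family $Z\tau$ lists one state estimate for each possible value of the slow reports that are still in transit.

**Definition 5 (Certificate).** A *position* is a pair $(F,u)$, where $F$ is a family of subsets of $Q$ and $u\in X^D$. Its *cases* are the pairs $(Z,q)$ with $q\in Z\in F$.

A *certificate of length $D$* is a set $\mathcal W$ of positions. To each case $(Z,q)$ of each $(F,u)\in\mathcal W$ it assigns a plan $s$ for $u$, a word $u^+\in X^D$ and a natural number called its rank, such that:

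- **(C1)** $s$ is safe on $\bigcup F$.
- **(C2)** $(Z'\tau,u^+)\in\mathcal W$ for all $Z'\in F$ and $\tau\in T(u,s)$ with $\bigcup Z'\tau\neq\varnothing$.
- **(C3)** There are $\tau\in T(u,s)$, $R\in\tau$ and $(q,f,q')\in R$ such that $f=1$, or the case $(ZR,q')$ of $(Z\tau,u^+)$ has smaller rank.

An *opening of length $t$* is a triple $(q_0,u,s)$ with $q_0$ initial, $u\in X^t$, and $s$ a plan for $u$ that is safe on $\{q_0\}$. It *generates* the plant words of the runs from $q_0$ that follow $s$. It *enters* $\mathcal W$ if there is a word $u^+$ such that $(\{q_0\}\tau,u^+)\in\mathcal W$ for all $\tau\in T(u,s)$ with $\bigcup\{q_0\}\tau\ne\varnothing$. ∎

The supervisor does not know the true case. By (C1) and (C2), it may act on any case without harm. By (C3), acting on the true case allows progress towards a marked state.

**Property 3 (Cutoff).** There is a number $c=2^{n^{O(1)}}$, computable from $n$, such that the following holds for every split. If $N[\exp_2(cd)]$ is tolerable, then $N[D]$ is tolerable for all $D$.

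*Proof:* See Appendix B-C. ∎

### B. Computing the Thresholds

**Algorithm 1** (Delay budgets)

*Input:* a plant and a network with $k$ channels. *Output:* the thresholds.

1. Set $H_0=1$ and $H_{j+1}=\exp_2(cH_j)$ for $0\le j<k$.
2. Test every profile in $\{1,\dots,H_k\}^k$ using Property 1.
3. Return the minimal intolerable profiles found.

**Theorem 1 (Computable Budgets).** Algorithm 1 returns exactly the thresholds. Every coordinate of a threshold is at most $\exp_{2k+1}(n^{O(1)})$.

*Proof:* See Appendix B-D. ∎

### C. Size of the Thresholds

Two exponentials per channel are also necessary.

**Theorem 2 (Lexicographic Budgets).** For all $p,m\ge2$, there is an activity-loop free plant with $p$ control channels and one observation channel, of size $m\,2^{O(p\log p)}$, with the following property. There are numbers $\lambda_j\ge\exp_{2j-2}(m)$ such that $N$ is tolerable if and only if
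$$(N_1+N_{p+1},\dots,N_p+N_{p+1})\le_{\mathrm{lex}}(\lambda_1,\dots,\lambda_p),$$
where $N_{p+1}$ is the observation delay. In particular, with $k=p+1$, some threshold has a coordinate of at least $\exp_{2k-4}(m)$.

*Proof:* See Appendix B-E. ∎

**Theorem 3 (Delay-Criticality).** Deciding whether a given channel is delay-critical is Tower-complete. Hardness holds for activity-loop free plants with one observation channel.

*Proof:* See Appendix B-F. ∎

The idea is that a slow control channel forces the supervisor to commit to many symbols in advance. The channel then acts as a memory, which the plant can spot-check if it has an exact timer. A timer of length $L$ supports a clock of period $L2^L$. That clock lets the plant measure a delay $\lambda$ slightly above $L2^L$. The measured delay in turn stores a counter with $\lambda$ digits, which serves as the next timer.

**Definition 6 (Line Machine).** A line machine $M$ is a deterministic finite transducer, possibly with halting states, whose alphabet contains $0$. On a line of length $\Lambda$ it generates a *stream* $\gamma_0\gamma_1\cdots$. The first $\Lambda$ symbols are $0$, and step $i\ge0$ reads $\gamma_i$ and outputs $\gamma_{i+\Lambda}$. Let $\mathrm{time}_M(\Lambda)\in\{1,2,\dots,\infty\}$ be its number of steps. ∎

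The *counter* is a fixed line machine whose symbols are binary digits with an optional mark. It marks its first output and copies marks afterwards. At step $0$ and at every mark it starts adding $1$, least significant digit first. Hence, for $0\le i<\Lambda$, the digit of $\gamma_{x\Lambda+i}$ is digit $i$ of $x\bmod2^\Lambda$.

The counter *overflows* when it meets the mark with a pending carry, which happens every $\Lambda2^\Lambda$ steps. The *halting counter* stops at its first overflow.

Let $M_1,\dots,M_{p-2}$ be halting counters, and let $M_{p-1}$ be any line machine. Put $L_0=\lambda_1=m$ and, for $1\le j<p$,
$$L_j=\lambda_j+\mathrm{time}_{M_j}(\lambda_j),\qquad \lambda_{j+1}=(2^{L_j}+2)L_j .$$
Only $L_{p-1}$ and $\lambda_p$ can be infinite.

**Definition 7 (Timer Plant).** In each round the plant executes one controllable event, called a *symbol*, from each of the channels $1,\dots,p$ in turn. It then executes one uncontrollable event, called the *move*, and then a tick. All active events share one observation channel, and $B=p+1$.

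A move consists of a bit and an optional *order*. The orders, from highest to lowest, are
$$\mathsf{clock}_p,\ \mathsf{object}_p,\ \mathsf{sample}_p,\ \mathsf{data}_{p-1},\ \mathsf{clock}_{p-1},\ \dots,\ \mathsf{sample}_2,\ \mathsf{data}_1 .$$
The *era* is the last order obeyed, or "none".

A symbol on channel $j$ has four fields:

- a *clock* field, holding a symbol of the counter;
- a *data* field, holding a symbol of $M_j$ (only $0$ if $j=p$) or one of two special *guesses* of a bit;
- an *echo* field, which is blank or holds an era and a bit;
- an *offer* field, holding yes or no.

A data field is used one round after it is received. For each $j\ge2$, the plant runs the finite control of a counter on the clock field of channel $j$, one step per round from round 1. This is *clock $j$*.

The plant also runs the following procedures, in which calls and returns take no time. It calls $\mathrm{Ping}_p$ in round 0 and succeeds if that call returns.

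1) $\mathrm{Wait}_0$ returns $m$ rounds after its call.

2) $\mathrm{Ping}_j$ stores the current era and bit, and calls $\mathrm{Wait}_{j-1}$ repeatedly. The rounds in which these calls return are its *beats*. Its *echo* is the first round after the call in which channel $j$ shows the stored era.
   - It fails if the echo is not at a beat or carries the wrong bit.
   - For $j=1$, it fails if the first beat has no echo. For $j\ge2$, it fails if clock $j$ overflows three times during the call.
   - If the data field in use at the echo is a guess, it succeeds when the guess equals the stored bit and fails otherwise. If that field is not a guess, it returns at the echo.

3) $\mathrm{Wait}_j$, for $1\le j<p$, calls $\mathrm{Ping}_j$. From the round after that call returns, it runs $M_j$ on the data field of channel $j$, one step per round, reading guesses as $0$. It returns in the round in which $M_j$ halts.

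An order is examined after the other work of its round. It is obeyed if it is applicable, if it is lower than all orders obeyed before, and if the plant has neither succeeded nor failed. All running procedures are then abandoned, and calls made earlier in that round count as not made. The clocks keep running. In the same round, the plant starts the action of the order:

4) $\mathsf{data}_j$ is applicable when $M_j$ has just made a step or will start in the next round. It audits $M_j$ by calling $\mathrm{Ping}_j$. The order $\mathsf{clock}_j$ is always applicable. It audits clock $j$ by calling $\mathrm{Wait}_{j-1}$.
   - If the audited machine has just output $\gamma$, the test at the return is that its field shows $\gamma$.
   - If it has not started, the test at the return is that its field has shown $0$ in every round after the order.

5) $\mathsf{object}_j$ is applicable at a beat of $\mathrm{Ping}_j$ that is not the first and precedes the echo. The plant keeps watching for that echo and calls $\mathrm{Wait}_{j-1}$ twice. The test at the second return is that channel $j-1$ made an offer during the second call, including its calling round and excluding its return round.

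6) $\mathsf{sample}_j$ is applicable in a round with such an offer. The plant stores the clock digit of channel $j$, keeps watching for the same echo, and calls $\mathrm{Wait}_{j-1}$ repeatedly. At the first return by which the echo has occurred, the test is that the current clock digit differs from the stored one.

The plant succeeds if a test holds and fails otherwise. Success and failure are permanent, and rounds keep their form afterwards. Exactly the states after failure are unmarked. ∎

### D. Size of the Supervisors

The channels have exponentially many states in their delays. A supervisor need not always inherit this growth.

**Theorem 4 (Supervisor Size).**

1) For every plant and network with one observation channel, there is a constant $C$ such that every tolerable $N$ has a deterministic proper supervisor with at most $C\max_iN_i$ states.

2) For the plant of Example 2, let $B=1$, let the flag have delay $D$, and let the other delays be $1$. Every deterministic proper supervisor then has at least $2^{D-1}$ states.

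*Proof:* See Appendix B-G. ∎

## IV. Requirement Automata

A safety requirement can be absorbed into the plant by completing its automaton with a blocking state [1, Sec. IV]. Section III therefore covers upper bounds on the behavior.

Lower bounds need a further argument. Let $K_{\min}\subseteq\Sigma_G^*$ be given by a deterministic finite automaton, whose number of states is added to $n$.

**Theorem 5 (Budgets for Required Behavior).** The minimal profiles $N$ with $K_{\min}\not\subseteq K_N$ are computable, and their coordinates are at most $\exp_{3k+1}(n^{O(1)})$.

*Proof:* See Appendix B-H. ∎

By Property 1, one may take $K_{\min}=K_{(1,\dots,1)}$. This yields all profiles at which the maximally permissive supervisor loses nothing compared with the fastest network.

## V. Conclusions and Future Work

With known constant delays, finitely many computable thresholds describe all profiles at which nonblocking supervision is possible. The same holds when a regular behavior must be retained. Once the thresholds are known, checking a network design requires only comparisons of integers. For supervisor existence, their worst-case size grows by two exponentials per channel, up to an additive constant in the height.

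That constant is not determined here. It also remains open whether required behavior needs the third exponential per channel in Theorem 5. Variable delays are outside the results. By Theorem 3, an elementary algorithm for all budgets must restrict the plants or the number of channels.

## Appendix A: Technical Lemmas

Lemmas 1–5 refer to a fixed split. An *estimate* is a set $ZR(u,v,y)$ for which $Z$ is a singleton or $|u|\ge4d$.

**Lemma 1 (Few Types).** There is a computable $c_0=2^{n^{O(1)}}$ such that $\mu=2^{c_0d}$ bounds $n$, $|Q|$, the number of types and the number of estimates.

*Proof:* Put $b=|X||Y||V|\le2^{n^{O(1)}}$. Also $|Q|\le2^{dn^{O(1)}}$. There are at most $4d\,b^{4d}$ triples $(u,v,y)$ shorter than $4d$, and each contributes one type and at most $|Q|$ estimates.

Let $|u|=D\ge4d$. By independence, membership in $R(u,v,y)$ asks for a sequence of plant rounds whose commands and reports agree with $u,v,y$ and with the channel contents in $q,q'$.

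Consider a round $t$ with $d\le t<D-d$. Its fast commands were sent within $v$, and its fast reports are received within $v$. These middle rounds therefore contribute a relation on $A\times\{0,1\}\times A$ that depends only on $u$, $v$ and the middle letters of $y$.

All other conditions involve only $q$, $q'$, the first and last $d$ letters of $u$ and $y$, and the first and last $2d$ letters of $v$. The letters of $y$ vary independently. Hence $\tau(u,v)$ is determined by these end letters of $u$ and $v$ together with a set of middle relations. This gives at most $b^{4d}2^{2^{2|A|^2}}$ types.

Likewise, $ZR(u,v,y)$ is determined by the last $2d$ letters of $u,v,y$ and by the set of plant states that the conditions on earlier rounds allow at the start of round $D-d$. This gives at most $b^{2d}2^{|A|}$ estimates. ∎

Fix $Z\subseteq Q$. For sets of types $T,T'$ and $x\in X$, a *step* $T\xrightarrow{x}T'$ consists of plans $s_\tau$ for $x$, one for each $\tau\in T$, such that $s_\tau$ is safe on $\bigcup Z\tau$ and
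$$T'=\{\tau\cdot\tau(x,v)\mid\tau\in T,\ v\in s_\tau\}.$$
A sequence of steps labeled $u$ and starting at $T_0=\{\tau(\varepsilon,\varepsilon)\}$ defines a *layered plan*: after a trace of type $\tau$, use the plan $s_\tau$ of the current step.

**Lemma 2 (Layered Plans).** A layered plan is safe on $Z$, and its set of types is the last set of its sequence. Every plan that is safe on $Z$ is contained in a layered plan with the same set of types.

*Proof:* The states reached from $Z$ with a trace of type $\tau$ are exactly $\bigcup Z\tau$. The first claim follows by induction on the rounds.

For the second claim, let $T_i$ contain the types of the length-$i$ prefixes of the plan. For a prefix of type $\tau$, its set of one-round continuations is safe on $\bigcup Z\tau$. Let $s_\tau$ be the union of these sets over all length-$i$ prefixes of type $\tau$. A union of safe plans is safe, so this defines a step from $T_i$ to $T_{i+1}$. ∎

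Put $D_0=2^{\mu^5}\ge4d$. A certificate is *small* if it has length $D_0$ and at most $\mu^4$ triples $(F,Z,q)$ occur in its positions and cases.

**Lemma 3 (From Supervisor to Certificate).** Suppose that $w$ has fewer than $t$ ticks and $w\in K_{N[t+2D_0]}$. Then some opening of length $t$ generates $w$ and enters a small certificate.

*Proof:* Take a deterministic proper supervisor that generates $w$. Cut time into block 0, of $t$ rounds, and blocks $1,2,\dots$, of $D_0$ rounds each. In block $j$, let $u_j$ be the word of slow lists offered, $v_j$ the trace and $y_j$ the report word. The slow delay $t+2D_0$ has two consequences:

- At the start of block $j$, the words $u_0,\dots,u_{j+1}$ are already fixed.
- Until the end of block $j$, all slow reports received come from $y_0,\dots,y_{j-2}$.

A *history* $h$ at the start of block $j\ge1$ consists of the preload, the supervisor's events so far and $y_0,\dots,y_{j-2}$, all taken from a closed-loop run. Define
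$$Z(h)=\{q_0\}R(u_0,v_0,y_0)\cdots R(u_{j-2},v_{j-2},y_{j-2}),\qquad F(h)=Z(h)\,\tau(u_{j-1},v_{j-1}).$$
Let $\mathcal W$ consist of all positions $(F(h),u_j)$. The set $Z(h)$ and all members of $F(h)$ are estimates. So there are at most $\mu^2$ families and at most $\mu^4$ triples $(F,Z,q)$.

Let $q\in Z(h)R(u_{j-1},v_{j-1},y)$. A run witnessing this can be merged with the slow supervisor events of $h$, since those events do not depend on $y$. Thus $(h,y,q)$ determines a reachable closed-loop state.

Let $s(h)$ contain the traces of all continuations of the supervisor through block $j$ that respect the bandwidth and receive exactly the slow reports due. This set depends only on $h$. Every run on $u_j$ from $\bigcup F(h)$ that follows $s(h)$ lifts to the closed loop. Since the closed loop is TLF, the run extends to the end of the block. Hence $s(h)$ is a plan satisfying (C1).

Take $u^+=u_{j+1}$. If $Z'\in F(h)$, $v\in s(h)$ and $\bigcup Z'\tau(u_j,v)\neq\varnothing$, the same lifting gives a history whose position is $(Z'\tau(u_j,v),u^+)$. This proves (C2).

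Now fix a case $(Z,q)$ of a position. Consider all $(h,y)$ with this position and with $Z(h)R(u_{j-1},v_{j-1},y)=Z$. By properness, each state $(h,y,q)$ has a continuation by complete blocks whose last block has $f=1$. Let the rank be the least number of blocks over all these choices. Assign to the case the plan $s(h)$ and the word $u_{j+1}$ of a minimizing history. The first block of a shortest continuation either has $f=1$ or leads to a case of smaller rank. This proves (C3).

Finally, take the preload of a run that generates $w$. It fixes $q_0$, $u_0$ and $u_1$. The traces of the supervisor through block 0 form a safe plan, as above. The resulting opening generates $w$ and enters $\mathcal W$ with $u^+=u_1$. ∎

**Lemma 4 (From Certificate to Supervisor).** Suppose that an opening enters a certificate of length $D$. For any slow delays of at most $D$, there is a proper supervisor that generates every word generated by the opening.

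*Proof:* In block 0 the supervisor follows the opening, whose word $u^+$ becomes $u_1$. It preloads the channels according to $q_0$ and $u_0u_1$. Put $Z_0=\{q_0\}$ and $Z_{j+1}=Z_jR(u_j,v_j,y_j)$.

At the start of block $j\ge1$, it holds the position $(Z_{j-1}\tau(u_{j-1},v_{j-1}),u_j)$. It silently picks any case of this position, follows the plan of that case, and takes the word $u^+$ of that case as $u_{j+1}$. It accepts all slow reports, and it sends the slow commands needed in a round before allowing the tick.

The slow delays are at most $D$. Hence the required commands are always known, and $y_{j-1}$ has arrived by the end of block $j$. At that moment the supervisor knows $Z_j$ and can form the next position.

The true state at the start of block $j$ lies in $Z_j$, which belongs to the current family. By (C1) every block can be completed, and by (C2) the next position is in the certificate. So the closed loop is TLF.

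From any reachable state, complete the current block. The supervisor may then pick the true case $(Z_j,q)$, and the plant may take the run given by (C3). Repeating this reaches a marked state, because ranks decrease. ∎

**Lemma 5 (Pumping).** From a small certificate and any $i\ge0$, one obtains a certificate of length $D_0+i\cdot D_0!$. It has layered plans and no more positions, and it is entered by every opening that entered the original.

*Proof:* Make every plan layered by Lemma 2, with $Z=\bigcup F$. Fix a word $u$ of the certificate. At most $\mu^4$ plans are attached to positions with this word. At each of the times $0,\dots,D_0$, record the tuple of their current sets of types. There are at most $(2^\mu)^{\mu^4}=D_0$ tuples, so two times have the same tuple.

Repeat the segment between these times, in $u$ and in all these sequences of steps. Its length divides $D_0!$, so the required length can be reached. By Lemma 2, each new plan is safe on the same set and has the same set of types as before.

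Replace every word by its pumped version, both in positions and as $u^+$. Conditions (C1)–(C3) and entry are preserved. If two positions become equal, keep for each case the assignment of least rank, which preserves (C3). ∎

The remaining lemmas concern the timer plant. Put $\ell_j=N_j+N_{p+1}$ and call it the *lag* of channel $j$. A *strategy* specifies the symbol on channel $j$ in round $t$ as a function of the moves in rounds at most $t-\ell_j$. Every sequence of moves then determines a *play*. The strategy is *safe* if no play fails.

**Lemma 6 (Supervisors and Strategies).** The profile $N$ is tolerable if and only if a safe strategy exists.

*Proof:* Given a safe strategy, the supervisor preloads its initial symbols. In round $t$ it waits for the report of the move of round $t-N_{p+1}$, if that round exists. It then sends the symbol for round $t+N_j$ on each channel $j$ and allows the tick. It accepts all reports. Every round can be completed, and every reachable state is marked.

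Conversely, take a deterministic proper supervisor and one of its preloads. For each supervisor state and multiset of due reports, fix one way of completing the round, if there is one. By time-lock freeness and independence, there is one in every reachable situation, and every offered list is nonempty.

Each sequence of moves now determines the supervisor's events and the plant word. The symbol on channel $j$ in round $t$ depends only on plant rounds at most $t-\ell_j$. By induction, it depends only on the moves of those rounds. No play fails, because failure is blocking. ∎

**Lemma 7 (Exact Timers).** Suppose that a safe strategy has $\ell_i\ge\lambda_i$ for all $i\le j$. In any play with no order after the round of the call, a call of $\mathrm{Wait}_{j-1}$ returns after exactly $L_{j-1}$ rounds, and a call of $\mathrm{Ping}_j$ returns after exactly $\lambda_j$ rounds. Moreover, $\ell_j=\lambda_j$.

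*Proof:* Two facts follow from Definition 7.

First, a procedure can succeed only when its inner call returns. So, under a safe strategy, only an order can interrupt an inner call.

Second, while $\mathrm{Wait}_i$ runs, every order obeyed so far has index greater than $i$. While $\mathrm{Ping}_i$ runs, the only further possibility is $\mathsf{data}_i$. Hence all orders used below are low enough to be obeyed.

The proof is by induction on $j$.

*Duration of $\mathrm{Wait}_{j-1}$.* This is immediate for $j=1$. Otherwise put $i=j-1$. The initial $\mathrm{Ping}_i$ lasts $\lambda_i$ rounds by induction.

Suppose that $M_i$ outputs $\gamma$ in round $r$. Compare the play with one in which $\mathsf{data}_i$ is given in round $r$ and no order follows. By induction, that audit tests the field used in round $r+\lambda_i$, so this field must be $\gamma$. It was received in round $r+\lambda_i-1<r+\ell_i$, and is therefore the same in both plays. An audit just before the first step shows in the same way that the first $\lambda_i$ symbols are $0$. Thus $M_i$ reads its true stream, and $\mathrm{Wait}_i$ lasts $L_i$ rounds.

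*The echo exists.* Let $\mathrm{Ping}_j$ be called in round $t_0$, and put $L=L_{j-1}$. Its beats are $t_0+L,t_0+2L,\dots$. For $j=1$, safety forces the echo to be $t_0+\lambda_1$.

Let $j\ge2$. In any round $r$ before the echo, including rounds before $t_0$, the move could be replaced by one with the order $\mathsf{clock}_j$. This does not change channel $j$ up to round $r+L$, since $L<\ell_j$. As above, clock $j$ must therefore read the true counter stream for line length $L$ up to round $r+L$. Without an echo it would overflow three times. So there is an echo $e$, it lies at a beat, and the clock stream is correct up to round $e+L-1$.

*The echo is not early.* If $e<t_0+\ell_j$, flip the bit of round $t_0$. Channel $j$ is unchanged up to round $e$, so the new play fails. Hence $e\ge t_0+\ell_j$.

*The echo is not late.* Let $j\ge2$ and suppose $e>t_0+\lambda_j$. Both rounds are beats, so
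$$r=e-(2^L+1)L\ge t_0+2L .$$
Give $\mathsf{object}_j$ in round $r$. The two calls last $L$ rounds each, so safety forces an offer in some round $r'\in[r+L,r+2L)$. Give $\mathsf{sample}_j$ in round $r'$, and no order afterwards.

Channel $j$ is unchanged up to round $r+\lambda_j-1=e+L-1$. The watched echo is therefore still $e$. The calls return in rounds $r'+L,r'+2L,\dots$, and the first of these at or after $e$ is $r'+L2^L\in[e,e+L)$. The clock digits have period $L2^L$, so the test fails. This contradicts safety.

Thus $t_0+\ell_j\le e\le t_0+\lambda_j$. Since $\ell_j\ge\lambda_j$, equality holds throughout. A call of $\mathrm{Ping}_j$ does occur, in round 0 of any play without orders, so $\ell_j=\lambda_j$.

*The call returns.* The data field used at $e$ was received in round $t_0+\ell_j-1$. It is therefore unchanged when the bit of round $t_0$ is flipped, and the flipped play also has its echo at $e$. A guess would make one of the two plays fail. Hence the call returns at $e$. ∎

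**Lemma 8 (Safe Strategies).** If $\ell\le_{\mathrm{lex}}\lambda$, a safe strategy exists. This includes the case $\lambda_p=\infty$.

*Proof:* First let $\ell=\lambda$. The symbol on channel $j$ in round $t$ may depend on the play up to round $t-\lambda_j$. Choose its fields as follows.

- *Clock.* Send the true counter stream for line length $L_{j-1}$, starting in round 1.
- *Echo.* If $\mathrm{Ping}_j$ was called in round $t-\lambda_j$, send its era and bit. Otherwise send a blank.
- *Data.* Let $t_0\le t-\lambda_j$ be the latest round with a call of $\mathrm{Wait}_j$. Send symbol number $t-\lambda_j-t_0$ of the stream of $M_j$ on a line of length $\lambda_j$. Send $0$ if this is undefined.

Offers are made only after an objection. Suppose $\mathsf{object}_j$ is obeyed in round $r$ against a call made in round $t_0$. Put
$$L=L_{j-1},\qquad e=t_0+\lambda_j,\qquad g=\max\bigl(1,(e-r)/L-1\bigr).$$
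Since $r\ge t_0+2L$, we have $1\le g<2^L$.

The clock digits in rounds $[r+L,r+2L)$ are the high digits of some number $x$, followed by the remaining low digits of $x+1$. They determine $x\bmod2^L$. Shifting the window by $gL$ replaces $x$ by $x+g$. So some round $r'$ in the window has a digit different from that of round $r'+gL$. Make the only offer on channel $j-1$ in round $r'$. This respects the lag, because $\lambda_{j-1}\le L$.

We show by induction on time that every call that is not abandoned has its nominal duration, and that no failure occurs.

Consider a call of $\mathrm{Ping}_j$ in round $t_0$. An echo before $t_0+\lambda_j$ would come from a call of $\mathrm{Ping}_j$ in the same era, made fewer than $\lambda_j$ rounds before $t_0$. No order was obeyed in between, so that call would still be running at $t_0$. This is impossible, since calls of $\mathrm{Ping}_j$ are never nested. The echo is thus $t_0+\lambda_j$. It lies at a beat, carries the right bit and comes with no guess. For $j\ge2$, at most two overflows occur, since $\lambda_j<2L_{j-1}2^{L_{j-1}}$.

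The clocks and the machines $M_j$ read their true streams, so $\mathrm{Wait}_j$ lasts $L_j$ rounds and clock audits succeed. A data audit ordered in round $r$ tests only fields chosen from the play before round $r$. These fields continue the audited stream, so the audit succeeds. An objection receives its offer. A sample taken at $r'$ is compared with round $r'+gL$, so that test also succeeds.

Now let $i$ be the first index with $\ell_i<\lambda_i$, and suppose that $\lambda_i$ is finite. Use the strategy above on channels $1,\dots,i$, with one change. For each call of $\mathrm{Ping}_i$ in round $t_0$, put the correct guess in the data field of round $t_0+\lambda_i-1$. On higher channels send only zeros, blanks and no offers.

Every call of $\mathrm{Ping}_j$ or $\mathrm{Wait}_j$ with $j\ge i$ begins with $\mathrm{Ping}_i$, which succeeds unless it is abandoned. So none of these calls returns. The higher channels produce no echo and no overflow, and no test on them is reached. The strategy is therefore safe.

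If instead $i=p$ and $\lambda_p=\infty$, use the first strategy below channel $p$, and send only zeros, blanks and no offers on channel $p$. Since $\mathrm{Wait}_{p-1}$ never returns, channel $p$ again causes no failure. ∎

## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

Uncontrollable events are never disabled. Suppose that $G$ enables a tick and $\mathit{NSP}$ does not. The cause is a due report or a refusal by the supervisor, and plant events change neither. A path to the next tick exists by time-lock freeness, so it contains a command or a report. By independence, the first of these can occur immediately. This proves controllability.

The rest is the usual observer construction for partial observation; compare [18]. Regard the preload as an initial supervisor event. The plant with all its channels is a finite automaton. Form its observer with respect to the supervisor's events.

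Repeatedly delete an observer state $E$ if, for some $z\in E$, no marked state or no tick is reachable from $(E,z)$ in the product with the remaining observer. If the initial state survives, the result is a deterministic proper supervisor.

Now take any proper supervisor, and let $\mathcal E$ be the set of observer states reached by its closed-loop histories. If a history reaches $E$, every $z\in E$ is reachable with that history. By properness, $(E,z)$ has paths to a marked state and to a tick that stay within $\mathcal E$. By induction, no member of $\mathcal E$ is deleted. So the result generates all of $K_N$. The observer has doubly exponential size in a polynomial of $n$ and $\max_iN_i$. ∎

### B. Proof of Property 2

Simulate a proper supervisor for $N$, holding every message of channel $i$ in an internal buffer for $N_i-N'_i$ rounds. Exchanges between the simulated supervisor and the buffers are silent. The unused part of the preload initializes the command buffers. Reports are always accepted, and a tick is allowed only after all transfers due in that round.

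Merging each buffer with its channel maps the new closed loop onto the old one. A transfer between a buffer and its channel leaves the image unchanged, and every other transition maps to a transition. Conversely, every old transition can be matched after finitely many transfers. Hence plant words, nonblockingness and time-lock freeness are preserved. ∎

### C. Proof of Property 3

Put $c=6c_0$, so that $2D_0+1\le\exp_2(cd)$. If $N[\exp_2(cd)]$ is tolerable, then $\varepsilon\in K_{N[2D_0+1]}$ by Property 2. Lemma 3 gives an opening that enters a small certificate. Lemma 5 makes the certificate arbitrarily long, and Lemma 4 gives a proper supervisor for every $D$. ∎

### D. Proof of Theorem 1

Let $N$ be a threshold, with the channels numbered so that $N_1\le\dots\le N_k$. We show by induction that $N_j\le H_j$.

Suppose this holds for the first $j$ channels, where $0\le j<k$. Declare them fast, with $d=H_j$. If $N_{j+1}>H_{j+1}$, then $N[H_{j+1}]$ is strictly below $N$ and hence tolerable. By Property 3, $N[N_k]$ is tolerable. Since $N\le N[N_k]$, this contradicts Property 2.

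All thresholds therefore lie in the box tested by Algorithm 1. The box is downward closed, so its minimal intolerable profiles are exactly the thresholds.

Finally, $2c\exp_2(cx)\le\exp_2(2cx)$ for $x\ge1$. By induction $2cH_j\le\exp_{2j}(2c)$, which gives the stated bound. ∎

### E. Proof of Theorem 2

Consider any timer plant. If $\ell\le_{\mathrm{lex}}\lambda$, then $N$ is tolerable by Lemmas 6 and 8. Otherwise, the first index $j$ at which the vectors differ has $\ell_j>\lambda_j$. Lemma 7 then excludes a safe strategy. Hence
$$N\text{ is tolerable}\iff\ell\le_{\mathrm{lex}}\lambda. \tag{1}$$

Now let $M_{p-1}$ also be a halting counter. Then $L_j>2^{\lambda_j}$ and $\lambda_{j+1}>2^{L_j}$, so $\lambda_j\ge\exp_{2j-2}(m)$.

The plant stores a counter up to $m$, $O(p)$ procedure and clock states, and $O(p)$ symbols. Each of these states and symbols has $O(p)$ possible values. Its size is therefore $m\,2^{O(p\log p)}$, and every cycle contains a tick.

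By (1), the profile $(\lambda_1-1,\dots,\lambda_{p-1}-1,\lambda_p,1)$ is intolerable and every smaller profile is tolerable. It is thus a threshold with a coordinate equal to $\lambda_p$. ∎

### F. Proof of Theorem 3

Channel $i$ is delay-critical exactly when some threshold has its $i$-th coordinate greater than 1. Indeed, lowering such a coordinate gives a tolerable profile. Conversely, if raising $N_i$ destroys tolerability, any threshold below the raised profile has its $i$-th coordinate greater than $N_i$. Since $k\le2n$, Algorithm 1 runs in time $\exp_{O(n)}(1)$. This proves membership.

For hardness, take a language decided by a deterministic Turing machine in time $\exp_{f(|x|)}(1)$, with $f$ elementary. Given an input $x$, put $m=2$ and $p=f(|x|)+|x|+4$.

Let $M_{p-1}$ simulate the Turing machine on $x$, using its line as a circular tape with blank $0$. It first writes a marker and the initial configuration. In each later pass it performs one step, holding one cell in its finite control so that both neighbors of a cell are available. It halts on acceptance and runs forever on rejection. The line is long enough, since $\lambda_{p-1}\ge\exp_{2p-4}(2)$.

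Thus $\lambda_p$ is finite exactly when $x$ is accepted. By (1), this holds exactly when channel $p$ is delay-critical. The timer plant is constructed in elementary time. ∎

### G. Proof of Theorem 4

1) Let $N$ be tolerable, with sorted coordinates. If $N_j\le H_j$ for all $j$, then $N$ is one of finitely many profiles, and Property 1 applies.

Otherwise, take the first $j$ with $N_{j+1}>H_{j+1}$ and declare the first $j$ channels fast, with $d=H_j$. By Property 2 and Lemma 3, an opening of length 1 enters a small certificate. Only finitely many splits and fast delays arise, so these objects have bounded size. Pump the certificate to a length $D$ with
$$\max_iN_i\le D\le\max_iN_i+D_0+D_0!.$$

The supervisor of Lemma 4 stores its round within the block, its progress within the round, and its current and previous positions and cases. These determine the slow commands. Only bounded further memory is needed, as the following two cases show.

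If the observation channel is fast, then $Y$ is a singleton and each family has one member. To follow a layered plan and form the next position, it suffices to store the type of the current trace.

If the observation channel is slow, traces contain no reports. By independence, a run that follows one trace of a safe plan can finish each round along that same trace. Hence every nonempty subset of a safe plan is safe. Keep one trace of each type in each plan, which preserves (C1)–(C3). The supervisor chooses one of these at most $\mu$ traces per block and remembers its last two choices. It then knows the letters of $u$ and $v$ for the round whose reports are arriving. So it can compute the sets $Z_j$ by updating a subset of $Q$ once per round.

Finally, determinize the supervisor. This preserves the closed-loop language and properness. All states compatible with one history have the same round counter, so the result has $O(D)$ states.

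2) A proper supervisor cannot send or preload an answer before receiving the flag report. The same history is possible without a flag, and the plant could then execute the answer and block.

For each $x\in\{0,1\}^{D-1}$, fix a supervisor history through rounds $0,\dots,D-1$ for the bit sequence $x0$. No flag report can be due in these rounds.

Suppose that two words $x,x'$, differing at position $i$, lead to the same supervisor state. Put the flag in round $i$ of both runs. The resulting closed-loop states differ only in the flagged bit. A path from one of them to the marked state takes the other to the blocking state, contradicting properness. So the $2^{D-1}$ supervisor states are distinct. ∎

### H. Proof of Theorem 5

Fix a split, and put $K_\infty=\bigcap_DK_{N[D]}$. Let $w$ have $t-1$ ticks. By Lemmas 3–5, the following are equivalent:

- (a) $w\in K_\infty$;
- (b) $w\in K_{N[t+2D_0]}$;
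- (c) some opening of length $t$ generates $w$ and enters a small certificate.

Let $w'$ be a plant word consisting of whole rounds. Define $\Phi(w')$ as the set of tuples $(q_0,T,\tau,q)$ obtained from:

- an opening $(q_0,u,s)$ with as many rounds as $w'$ and with $T(u,s)=T$; and
- a complete run from $q_0$ to $q$ that follows $s$, has plant word $w'$ and has a trace of type $\tau$.

For a further round $\pi$, Lemma 2 shows how to obtain $\Phi(w'\pi)$. Extend a tuple of $\Phi(w')$ by a step $T\xrightarrow{x}T'$ for $Z=\{q_0\}$, and by a complete run on $x$ from $q$ that follows $s_\tau$ and has plant word $\pi$. Hence $\Phi(w'\pi)$ depends only on $\Phi(w')$ and $\pi$.

Whether an opening enters a certificate depends only on $q_0$ and its set of types. The same description, with an incomplete last round, therefore shows that (c) for $w'\pi$ with $\pi\in\Sigma_a^*$ depends only on $\Phi(w')$ and $\pi$.

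The map $\Phi$ has at most $2^{\mu^32^\mu}$ values. Put $t^*=n\,2^{\mu^32^\mu}$. Suppose $K_{\min}\not\subseteq K_\infty$, and take $w\in K_{\min}\setminus K_\infty$ with the fewest ticks.

No two round boundaries of $w$ agree both in $\Phi$ and in the state of the automaton for $K_{\min}$. Otherwise, the rounds between them could be deleted. So $w$ has fewer than $t^*$ ticks. By (b) and Property 2, $w\notin K_{N[t^*+2D_0]}$.

Since $t^*+2D_0\le\exp_3(cd)$, it follows that
$$K_{\min}\subseteq K_{N[\exp_3(cd)]}\quad\Longrightarrow\quad K_{\min}\subseteq K_{N[D]}\ \text{ for all }D .$$
The proof of Theorem 1 now applies with $\exp_3$ in place of $\exp_2$. Each profile in the resulting box is tested by Property 1 and an inclusion check for regular languages. ∎
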